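\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathsf{K}}
\newcommand{\hK}{\widehat{\mathsf{K}}}
\newcommand{\ELAS}{\ensuremath{\mathbf{ELAS}}}
\newcommand{\SELAS}{\ensuremath{\mathsf{SELAS}}}
\newcommand{\Fv}{\mathsf{Fv}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\ax}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\kn}{\mathit{kn}}

\title{When Agents Must Be Counted:\\ The Number of Variables in Proofs\\ for Epistemic Logic with Assignments}
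\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Seligman's system \SELAS\ is complete for epistemic logic with assignments, equality and non-rigid names over constant-domain S5 models. The completeness proof draws on infinitely many fresh variables. We ask how many variables a \SELAS-proof really needs. For a valid formula without assignments, one extra variable is enough. For valid one-variable formulas with $n$ symbols, the worst case is $2^{\Theta(n^2)}$ variables. For valid two-variable formulas there is no computable bound. The lower bounds survive the addition of finitely many sound axiom schemata. Hence, for $k\geq1$, the $k$-variable fragment has no finite schematic axiomatisation with the rules of \SELAS.
\end{abstract}

\section{Introduction}

Late one evening Carol, the night porter of a small hotel, watches three guests go up to their rooms. The register on her desk has only two entries. She cannot put faces to the names in it. But she knows of each of the three guests that, if the register is complete, he is one of the two people it lists. So she knows that the register is not complete.

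This is \textit{de re} reasoning with names whose bearers are uncertain, which is what the language \ELAS\ of Wang and Seligman \cite{WS} was designed for. There $\K_c\phi$ says that the agent named $c$ knows $\phi$. The operator $[x:=a]$ stores, in the rigid variable $x$, the agent whom the non-rigid name $a$ denotes in the current world. Let $q$ say that the register is complete. Our argument shows, for $N=2$, that the following formula is contradictory:
\[
\mathsf{PH}_N\ :=\ \bigwedge_{0\leq i<j\leq N}a_i\not\approx a_j\ \land\ \bigwedge_{i=0}^{N}[x:=a_i]\,\K_c\Big(q\to\bigvee_{j=1}^{N}x\approx b_j\Big)\ \land\ \hK_c\,q .
\]
One variable is enough to state it, because each piece of Carol's knowledge concerns one guest. The obvious refutation, however, keeps all the guests in mind together and uses a variable for each.

The main result of \cite{WS} is that a Hilbert system \SELAS\ proves all the formulas valid over constant-domain S5 models. The proof extends the language by infinitely many variables, and even the derivation of $\K_t\phi\to\phi$ given there uses a fresh one. Since \ELAS\ has no quantifiers, one might hope to sharpen the theorem so that a formula with few variables always has a proof with few variables. We determine how far this is possible. Let $\nu(\phi)$ be the least number of variables in a \SELAS-proof of $\phi$. Let $\nu_k(n)$ be the largest value of $\nu$ on valid formulas with at most $k$ variables and at most $n$ symbols. We prove the following.
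\begin{enumerate}[(i)]
\item A valid formula with $k$ variables and no assignments has a proof with at most $k+1$ variables (Theorem~\ref{th.el}).
\item $\nu(\neg\mathsf{PH}_N)=N+1$. Thus each additional variable makes new one-variable formulas provable (Theorem~\ref{th.ph}).
\item $\nu_1(n)=2^{\Theta(n^2)}$ (Theorems~\ref{th.low} and~\ref{th.up}).
\item No computable function bounds $\nu_2$ (Theorem~\ref{th.two}).
\item Adding finitely many sound axiom schemata lowers $\nu$ by at most an additive constant. So for $k\geq1$ the $k$-variable fragment has no finite schematic axiomatisation with the rules of \SELAS\ (Theorem~\ref{th.nfa}).
\end{enumerate}
The lower bounds in (iii) and (iv) use equality, three names, and a number of predicates that grows with the formula.

Questions of this kind have a long history in classical logic. Monk \cite{Monk} showed that finitely many schemata cannot axiomatise first-order logic with $k\geq3$ variables. Hirsch, Hodkinson and Maddux \cite{HHM} found, for each $k\geq 4$, a three-variable sentence provable with $k$ variables but not with $k-1$. By (ii) and (v), both phenomena occur in \ELAS\ with one variable and no quantifiers. The closest modal result we know is due to Hampson, Kikot, Kurucz and Marcelino \cite{HKKM}: the product logic $\mathbf{S5}\times\mathbf{Diff}$ cannot be axiomatised with finitely many propositional letters. It too rests on cardinality constraints, but it concerns a language with a quantifier `for some other object', and it does not measure individual variables in proofs.

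Validity in the full language \ELAS\ is undecidable over S5 models \cite{WWS} (see also \cite{CTW}), by a reduction from Fitting's logic of predicate abstraction \cite{Fitting}. This does not by itself give (iv), since provability with a fixed number of variables need not be decidable. On the positive side, Artale, Hampson, Kontchakov, Mazzullo and Wolter \cite{AHKMW} prove an exponential model property for one-variable first-order S5 with non-rigid constants and a fixed set of modalities. Our upper bound borrows their idea of providing witnesses for only one object of each type. We have to carry it out inside the proof system, and with modalities indexed by the objects themselves. We know of no earlier bounds on the variables needed in \SELAS-proofs.

After the preliminaries (Section~\ref{sec.pre}), we introduce a non-standard semantics that is sound for proofs with few variables (Section~\ref{sec.blur}) and use it for the lower bounds (Section~\ref{sec.low}). The upper bounds are in Section~\ref{sec.comp}, and stronger systems are treated in Section~\ref{sec.ax}.

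\section{Preliminaries}\label{sec.pre}

We recall the language, models and proof system of \cite{WS}.

\begin{definition}[Language]
Take denumerably many variables $x$, names $a$, and predicates $P$ of each arity, including $0$. The terms and formulas of \ELAS\ are
\[
t::=x\mid a\qquad\qquad \phi::=t\approx t\mid P\bar t\mid\neg\phi\mid\phi\land\phi\mid\K_t\phi\mid[x:=t]\phi .
\]
\end{definition}
The other connectives are abbreviations, as are $\hK_t=\neg\K_t\neg$ and $\langle x:=t\rangle=\neg[x:=t]\neg$. We fix a variable-free tautology $\top$ and put $\bot=\neg\top$. The \emph{length} $|\phi|$ is the number of occurrences of symbols in $\phi$, where each variable, name and predicate is one symbol. The \emph{modal depth} is the nesting depth of the operators $\K_t$.

The operator $[x:=t]$ binds $x$ in its scope, but not in $t$. We write $\Fv(\phi)$ for the set of free variables, including those occurring as indices. The formula $\phi[y/x]$ results from replacing the free occurrences of $x$ by $y$. It is \emph{admissible} if none of the new occurrences is bound.

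\begin{definition}[Semantics]
An \emph{epistemic model} $\langle W,I,R,\rho,\eta\rangle$ has non-empty sets $W$ of worlds and $I$ of agents, and an equivalence relation $R_i$ on $W$ for each $i\in I$. At each world $w$ it interprets each predicate $P$ by a relation $\rho(P,w)$ on $I$ and each name $a$ by an agent $\eta(a,w)$. For an assignment $\sigma$ of agents to variables, put $\sigma_w(x)=\sigma(x)$ and $\sigma_w(a)=\eta(a,w)$. Atoms and connectives are read as usual, with $\approx$ as identity, and
\[
\begin{array}{lcl}
w,\sigma\vDash\K_t\phi&\text{iff}&v,\sigma\vDash\phi\text{ for all $v$ with }wR_{\sigma_w(t)}v,\\
w,\sigma\vDash[x:=t]\phi&\text{iff}&w,\sigma[x\mapsto\sigma_w(t)]\vDash\phi .
\end{array}
\]
\emph{Valid} and \emph{satisfiable} always refer to epistemic models.
\end{definition}

The system \SELAS\ has the following axioms. In \ax{SUBP} the predicate may be $\approx$, and in \ax{SUB2AS} the substitution must be admissible.
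\begin{center}\small
\begin{tabular}{ll@{\quad}ll}
\ax{TAUT}&propositional tautologies&\ax{SUBAS}&$t\approx t'\to([x:=t]\phi\lra[x:=t']\phi)$\\
\ax{DISTK}&$\K_t(\phi\to\psi)\to(\K_t\phi\to\K_t\psi)$&\ax{RIGIDP}&$x\approx y\to\K_t\,x\approx y$\\
\ax{Tx}&$\K_x\phi\to\phi$&\ax{RIGIDN}&$x\not\approx y\to\K_t\,x\not\approx y$\\
\ax{4x}&$\K_x\phi\to\K_x\K_x\phi$&\ax{KAS}&$[x:=t](\phi\to\psi)\to([x:=t]\phi\to[x:=t]\psi)$\\
\ax{5x}&$\neg\K_x\phi\to\K_x\neg\K_x\phi$&\ax{DETAS}&$\langle x:=t\rangle\phi\to[x:=t]\phi$\\
\ax{ID}&$t\approx t$&\ax{DAS}&$\langle x:=t\rangle\top$\\
\ax{SUBP}&$\bar t\approx\bar t'\to(P\bar t\lra P\bar t')$&\ax{EFAS}&$[x:=t]\,x\approx t$\\
\ax{SUBK}&$t\approx t'\to(\K_t\phi\lra\K_{t'}\phi)$&\ax{SUB2AS}&$\phi[y/x]\to[x:=y]\phi$
\end{tabular}
\end{center}
Its rules are
\[
\ax{MP}\ \frac{\phi\quad\phi\to\psi}{\psi}\qquad\quad
\ax{NECK}\ \frac{\phi}{\K_t\phi}\qquad\quad
\ax{NECAS}\ \frac{\phi\to\psi}{\phi\to[x:=t]\psi}\ \ (x\notin\Fv(\phi)).
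\]

\begin{theorem}[Wang and Seligman \cite{WS}]\label{th.ws}
A formula is provable in \SELAS\ iff it is valid.
\end{theorem}

\begin{definition}
For a set $V$ of variables, $\vdash_V\phi$ means that $\phi$ has a \SELAS-proof all of whose variables, free or bound, are in $V$. For valid $\phi$, let $\nu(\phi)$ be the least size of such a $V$. Let $\nu_k(n)$ be the maximum of $\nu(\phi)$ over valid $\phi$ with at most $k$ variables and $|\phi|\leq n$ (or $0$ if there is none).
\end{definition}
The maximum exists because there are finitely many such formulas up to renaming of symbols. Proofs may use any names and predicates. The next facts are mostly from \cite{WS}; the point here is that they cost no extra variables.

\begin{proposition}\label{prop.der}
The following hold for terms and formulas with variables in $V$.
\begin{enumerate}[(a)]
\item In $\vdash_V$, the relation $\approx$ is symmetric and transitive, $\K_t$ and $[x:=t]$ are normal modalities, provable equivalents can be replaced, and $[x:=t]$ commutes with negation.
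\item $\vdash_V y\approx t\to([x:=t]\phi\lra\phi[y/x])$, if $\phi[y/x]$ is admissible.
\item If $\vdash_V y\approx t\to\phi$, where $y\neq t$ and $y\notin\Fv(\phi)$, then $\vdash_V\phi$.
\item $\vdash_V\neg(\alpha\land\hK_y\beta)$ iff $\vdash_V\neg(\beta\land\hK_y\alpha)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The laws of equality follow from \ax{ID} and \ax{SUBP}. Necessitation for $[x:=t]$ is \ax{NECAS} with antecedent $\top$, and replacement follows from normality. Commutation with negation follows from \ax{DETAS} and \ax{DAS}.

(b) Apply \ax{SUB2AS} to $\phi$ and $\neg\phi$. With (a) this gives $[x:=y]\phi\lra\phi[y/x]$. Now use \ax{SUBAS}.

(c) Contraposition and \ax{NECAS} give $\neg\phi\to[y:=t]\,y\not\approx t$. The consequent is refuted by \ax{EFAS} and (a).

(d) From $\alpha\to\K_y\neg\beta$ we get $\hK_y\alpha\to\hK_y\K_y\neg\beta$, and so $\hK_y\alpha\to\neg\beta$ by \ax{5x} and \ax{Tx}. The converse is symmetric.
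\end{proof}

\section{Blurred models}\label{sec.blur}

We introduce an agent who cannot count. When she considers another world, she keeps track of which of the stored agents are equal, and of which belong to a certain crowd. She fails to notice that the crowd changes size. This is a form of counterpart semantics \cite{Lewis,CO}, in which the distribution axiom is well known to be fragile. We arrange that it fails only for formulas with many free variables.

\begin{definition}[Blurred model]
A \emph{blurred model of capacity $N\geq1$} is an epistemic model with a distinguished agent $e$ and, for each world $w$, a set $Q_w\subseteq I\setminus\{e\}$ such that $|Q_w|\geq N$ and $I\setminus Q_w$ is infinite. For a set $Y$ of variables, write $(w,\sigma)\equiv_Y(v,\tau)$ if for all $y,z\in Y$
\[
\sigma(y)=\sigma(z)\Leftrightarrow\tau(y)=\tau(z),\qquad
\sigma(y)=e\Leftrightarrow\tau(y)=e,\qquad
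\sigma(y)\in Q_w\Leftrightarrow\tau(y)\in Q_v .
\]
The truth relation $\Vdash$ is defined like $\vDash$, except that when $\sigma_w(t)=e$,
\[
w,\sigma\Vdash\K_t\psi\quad\text{iff}\quad v,\tau\Vdash\psi\text{ for all $v,\tau$ with $wR_ev$ and }(w,\sigma)\equiv_{\Fv(\psi)}(v,\tau).
\]
\end{definition}

\begin{lemma}\label{lem.basic}
In a blurred model of capacity $N$:
\begin{enumerate}[(a)]
\item Whether $w,\sigma\Vdash\phi$ depends only on $w$ and the restriction of $\sigma$ to $\Fv(\phi)$.
\item If $\phi[y/x]$ is admissible, then $w,\sigma\Vdash\phi[y/x]$ iff $w,\sigma[x\mapsto\sigma(y)]\Vdash\phi$.
\item If $Z\subseteq Y$, $|Y|\leq N$ and $(w,\sigma)\equiv_Z(v,\tau)$, then $\tau$ can be changed on $Y\setminus Z$ so that $(w,\sigma)\equiv_Y(v,\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) are proved by the usual inductions, and only the new clause needs attention. For (a) it is immediate.

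For (b), let $\phi=\K_t\psi$, $\sigma'=\sigma[x\mapsto\sigma(y)]$ and $Z=\Fv(\psi)$. The value of $t[y/x]$ under $\sigma$ is that of $t$ under $\sigma'$, and we suppose it is $e$. If $x\notin Z$, the two truth conditions coincide. Otherwise $Z':=\Fv(\psi[y/x])=(Z\setminus\{x\})\cup\{y\}$. If $(w,\sigma)\equiv_{Z'}(v,\tau)$, then $(w,\sigma')\equiv_Z(v,\tau[x\mapsto\tau(y)])$. Conversely, let $(w,\sigma')\equiv_Z(v,\tau')$ and put $\tau=\tau'[y\mapsto\tau'(x)]$. Note that $\tau'(x)=\tau'(y)$ if $y\in Z$. Hence $(w,\sigma)\equiv_{Z'}(v,\tau)$, and $\tau[x\mapsto\tau(y)]$ agrees with $\tau'$ on $Z$. The claim follows from (a) and the induction hypothesis.

For (c), treat the variables $y\in Y\setminus Z$ in turn. If $\sigma(y)=\sigma(z)$ for some $z$ that is in $Z$ or already treated, give $y$ the value $\tau(z)$. If $\sigma(y)=e$, give it the value $e$. Otherwise choose an unused value, in $Q_v$ if $\sigma(y)\in Q_w$ and outside $Q_v\cup\{e\}$ if not. There is one, since fewer than $N$ values are in use.
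\end{proof}

\begin{lemma}[Soundness lemma]\label{lem.sound}
If $\phi$ is true at some pair $w,\sigma$ in a blurred model of capacity $N$, then every \SELAS-proof of $\neg\phi$ contains an instance of \ax{DISTK} with more than $N$ free variables.
\end{lemma}
\begin{proof}
It suffices to show that all other axioms are true at every pair, and that the rules preserve this property. For \ax{MP} and \ax{NECK} this is clear, and for \ax{NECAS} we use Lemma~\ref{lem.basic}(a).

Axiom \ax{SUB2AS} holds by Lemma~\ref{lem.basic}(b). The other axioms that do not display $\K$ hold for the usual reasons. Axiom \ax{SUBK} holds because the clause for $\K_t$ depends only on the value of $t$. The rigidity axioms hold because $\equiv_{\{x,y\}}$ preserves the truth value of $x\approx y$.

For \ax{Tx}, \ax{4x} and \ax{5x} only the case $\sigma(x)=e$ is new. The first holds by reflexivity. If $wR_ev$ and $(w,\sigma)\equiv_{\Fv(\K_x\psi)}(v,\tau)$, then $\tau(x)=e$, and the clause for $\K_x\psi$ inspects the same pairs from $(v,\tau)$ as from $(w,\sigma)$. This gives the other two.

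For \ax{DISTK}, again only the case $\sigma_w(t)=e$ is new. Suppose that $\K_t(\alpha\to\beta)$ and $\K_t\alpha$ hold at $w,\sigma$, and that $Y=\Fv(\alpha\to\beta)$ has at most $N$ elements. Let $wR_ev$ and $(w,\sigma)\equiv_{\Fv(\beta)}(v,\tau)$. By Lemma~\ref{lem.basic}(a,c) we can arrange that $(w,\sigma)\equiv_Y(v,\tau)$ without changing the truth value of $\beta$ at $v,\tau$. Then $\alpha\to\beta$ and $\alpha$ hold there, and so does $\beta$.
\end{proof}

In all our blurred models $R_e=W\times W$, the name $c$ always denotes $e$, and no other name ever does. Our formulas will have only names as indices. So the new clause applies exactly to $\K_c$.

\begin{theorem}\label{th.ph}
For every $N\geq1$, the one-variable formula $\neg\mathsf{PH}_N$ has a proof with $N+1$ variables, and none with fewer.
\end{theorem}
\begin{proof}
Let $V=\{x_0,\dots,x_N\}$ with $x_0=x$. Assume $\mathsf{PH}_N$ and all the formulas $x_i\approx a_i$. Proposition~\ref{prop.der}(b) gives $\K_c(q\to\bigvee_jx_i\approx b_j)$ for each $i$. The laws of equality and \ax{RIGIDN} give $\K_c\,x_i\not\approx x_{i'}$ for $i\neq i'$. By the propositional pigeonhole principle and the laws of equality we obtain $\K_c\neg q$, contradicting $\hK_cq$. Thus
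\[
\vdash_V x_0\approx a_0\to(\cdots\to(x_N\approx a_N\to\neg\mathsf{PH}_N)),
\]
and Proposition~\ref{prop.der}(c) removes the antecedents one at a time.

For the lower bound, take two worlds $w,v$ and $I=\mathbb N\cup\{e\}$. At both worlds $a_i$ denotes $i$ and $b_j$ denotes $j$, and $q$ holds only at $v$. All relations are universal. Put $Q_w=\{0,\dots,N\}$ and $Q_v=\{1,\dots,N\}$. In passing from $w$ to $v$, the operator $\K_c$ replaces a value of $x$ in $Q_w$ by one in $Q_v$, which some $b_j$ denotes. So $\mathsf{PH}_N$ is true at $w$ in a blurred model of capacity $N$, and Lemma~\ref{lem.sound} applies.
\end{proof}

\section{Lower bounds}\label{sec.low}

The formula $\mathsf{PH}_N$ lists its pigeons and holes. To get large lower bounds we describe them succinctly, first with one variable and then with two.

\paragraph{One variable.}
Fix $m,d\geq1$ and let $B=\{0,\dots,2^m-1\}$. We use names $a,b,c$, nullary predicates $p,q$, and unary predicates $S,P_1,\dots,P_m$. The pigeons will be named at the leaves of a $B$-branching tree of height $d+1$, and the holes at the leaves of one of height $d$. We move down a tree by $\K_a$ and up by $\K_b$.

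In an epistemic model, call $v$ a \emph{child} of $w$ if $wR_{\eta(a,w)}v$ and $p$ has different truth values at $w$ and $v$. A \emph{$j$-descendant} is reached by $j$ steps from a world to a child. The \emph{code} of an agent $i$ at $v$ is the number in $B$ whose $j$th binary digit, counting from the least significant, is $1$ iff $P_j$ holds of $i$ at $v$. The \emph{label} of $v$ is the code of $\eta(a,v)$ at $v$. An agent \emph{satisfies} a formula at a world if the formula is true there when $x$ has that agent as its value. Put
\begin{align*}
\dn\psi&:=(p\to\K_a(\neg p\to\psi))\land(\neg p\to\K_a(p\to\psi)),\\
\up\psi&:=(p\to\K_b(\neg p\to\psi))\land(\neg p\to\K_b(p\to\psi)),\\
\mathsf D_j\psi&:=\K_a(p\to\K_a(\neg p\to\K_a(p\to\cdots\psi)))\qquad\text{($j$ operators, alternating guards).}
\end{align*}
Thus $\dn\psi$ says that $\psi$ holds at all children. Where $p$ is false, $\mathsf D_j\psi$ says that $\psi$ holds at all $j$-descendants. Write $\K_t^j$ for $j$ copies of $\K_t$, and define
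\begin{align*}
\mathit{match}&:=\textstyle\bigwedge_{j\leq m}(P_jx\lra P_ja),\\
\mathit{next}&:=\textstyle(P_1x\lra\neg P_1a)\land\bigwedge_{j<m}\big((P_{j+1}x\lra\neg P_{j+1}a)\lra(P_jx\land\neg P_ja)\big),\\
\mathit{fixed}&:=\textstyle\bigwedge_{j\leq m}(\dn P_jx\lor\dn\neg P_jx),\\
\mathit{route}&:=Sx\to\big(\mathit{fixed}\land\dn(Sx\lra\mathit{match})\land\neg\dn\neg Sx\big),\\
\mathit{few}&:=\neg p\land Sx\land\K_a^d\,\mathit{route}\land\mathsf D_d(Sx\to x\approx a),\\
\mathit{full}&:=[x:=a]\dn(x\approx b)\ \land\ \neg\dn\bot\ \land\ \dn[x:=a]\up(\mathit{fixed}\land\neg\dn\neg\mathit{next}),\\
\mathit{climb}&:=\mathit{route}\land(Sx\to\up Sx)\land\K_c(q\to\mathit{few}),\\
\phi_{m,d}&:=\neg p\land\hK_cq\land\K_a^d\,\mathit{full}\land\mathsf D_{d+1}[x:=a]\big(Sx\land\K_b^{d+1}\mathit{climb}\big).
\end{align*}
The formula $\mathit{match}$ says that the label of the current world is the code of $x$, and $\mathit{next}$ says that it is this code plus one, modulo $2^m$. The formula $\mathit{fixed}$ says that $x$ has the same code at all children. The abbreviations that duplicate their arguments are nested to a bounded depth, so $|\phi_{m,d}|=O(m+d)$.

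Suppose that $i$ satisfies $Sx\land\mathit{route}$ at $w$. Then $w$ has children, and $i$ has the same code at all of them. Call this code the \emph{direction} of $i$ at $w$. By $\mathit{route}$:
\begin{itemize}
\item[($*$)] $S$ holds of $i$ at exactly those children of $w$ whose label is the direction of $i$ at $w$, and there is such a child.
\end{itemize}

\begin{lemma}\label{lem.unsat}
The formula $\phi_{m,d}$ is unsatisfiable.
\end{lemma}
\begin{proof}
First, at most $2^{md}$ agents satisfy $\mathit{few}$ at any world $u$. Suppose there are more. By reflexivity, each satisfies $\mathit{route}$ at all $j$-descendants of $u$ for $j\leq d$. More than $2^{m(d-1)}$ of them share a direction at $u$, so by ($*$) there is a child at which $S$ holds of all these. After $d$ such steps we have a $d$-descendant at which $S$ holds of two of the agents. By the last conjunct of $\mathit{few}$, the name $a$ denotes both of them there, which is impossible.

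Now suppose that $\phi_{m,d}$ holds at $w_\varepsilon$. Let $w$ be a $j$-descendant of $w_\varepsilon$ with $j\leq d$, so that $\mathit{full}$ holds at $w$. For each child $v$ of $w$ we have $\eta(b,v)=\eta(a,w)$, and hence $vR_{\eta(b,v)}w$ by symmetry. So $\K_b\psi$ or $\up\psi$ at $v$ implies $\psi$ at $w$. If $v$ has label $h$, the last conjunct of $\mathit{full}$ now shows that $\eta(a,v)$ has code $h$ at all children of $w$, and that some child has label $h+1$ modulo $2^m$. As $w$ has a child, it has children with every label. We can therefore choose worlds $w_s$, for the words $s$ over $B$ of length at most $d+1$, such that $w_{sh}$ is a child of $w_s$ with label $h$.

For $s\in B^{d+1}$ let $i_s=\eta(a,w_s)$. This agent satisfies $Sx\land\K_b^{d+1}\mathit{climb}$ at $w_s$. Hence it satisfies $\mathit{climb}$ at $w_r$ for every prefix $r$ of $s$. By induction from $w_s$ upwards, it also satisfies $Sx$ at these worlds. By ($*$), if $rh$ is a prefix of $s$, then the direction of $i_s$ at $w_r$ is $h$. If $s\neq s'$ and $r$ is their longest common prefix, then $i_s$ and $i_{s'}$ have different directions at $w_r$, so $i_s\neq i_{s'}$.

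We have found $2^{m(d+1)}$ agents satisfying $\K_c(q\to\mathit{few})$ at $w_\varepsilon$. Since $\hK_cq$ holds there, they all satisfy $\mathit{few}$ at a single world. This contradicts the first paragraph.
\end{proof}

\begin{lemma}\label{lem.sat}
The formula $\phi_{m,d}$ is true at a world of a blurred model of capacity $2^{md}$.
\end{lemma}
\begin{proof}
Let $W=\{0,1\}\times B^*$ and $I=B^*\cup\{e,f\}$. For $i\in B^*$ let $\hat\imath$ be the infinite word $i00\cdots$.
\begin{itemize}
\item At $(k,s)$, the name $a$ denotes $s$, and $b$ denotes $s$ without its last letter, or $f$ if $s$ is empty.
\item For $s\in B^*$, the relation $R_s$ has the two classes $\{(k,s)\}\cup\{(k,sh):h\in B\}$, $k=0,1$. Its other classes, and those of $R_f$, are singletons.
\item $p$ holds at $(k,s)$ iff $s$ has odd length, and $q$ holds only at $(1,\varepsilon)$.
\item $S$ holds of $i\in B^*$ at $(k,s)$ iff $s$ is a prefix of $\hat\imath$. If $s$ has length $j\geq1$, the code of $i$ at $(k,s)$ is the $j$th letter of $\hat\imath$. In all remaining cases predicates are false.
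\item $Q_{(0,s)}=B^{d+1}$ and $Q_{(1,s)}=B^d$.
\end{itemize}
The children of $(k,s)$ are the worlds $(k,sh)$, and $(k,sh)$ has label $h$. At $(k,sh)$ the operator $\up$ inspects just $(k,s)$, and at $(k,\varepsilon)$ it inspects nothing. An agent $i\in B^*$ has the same code at all children of $(k,s)$. If $s$ is a prefix of $\hat\imath$, then $sh$ is one exactly when $h$ is that code. It follows that $\mathit{full}$ holds everywhere, and that every $i\in B^*$ satisfies $\mathit{route}$ and $Sx\to\up Sx$ everywhere.

For $i,s\in B^d$, the predicate $S$ holds of $i$ at $(1,s)$ only if $i=s$. So every member of $B^d$ satisfies $\mathit{few}$ at $(1,\varepsilon)$. By the new clause, every member of $B^{d+1}$ satisfies $\K_c(q\to\mathit{few})$, and hence $\mathit{climb}$, at all worlds $(0,s)$. Finally, each $s\in B^{d+1}$ satisfies $Sx$ at $(0,s)$. Thus $\phi_{m,d}$ is true at $(0,\varepsilon)$.
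\end{proof}

\begin{theorem}\label{th.low}
The one-variable formula $\neg\phi_{m,d}$ is valid, has length $O(m+d)$, and has $\nu(\neg\phi_{m,d})>2^{md}$. Hence $\nu_1(n)=2^{\Omega(n^2)}$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem.sound}, \ref{lem.unsat} and~\ref{lem.sat}. For the last claim take $m=d=\lfloor\delta n\rfloor$ with a small constant $\delta>0$.
\end{proof}

\paragraph{Two variables.}
A second variable lets us describe infinitely many pigeons, and a set of holes whose size is limited only by a tiling problem. As in Fitting \cite{Fitting}, a modality followed by an assignment plays the part of a quantifier.

Let $\Theta$ be a finite set of first-order sentences $\mathsf Q_1x\,\mathsf Q_2y\,\mathsf Q_3z\,\theta(x,y,z)$, where $\theta$ is quantifier-free and uses only equality and binary predicates. Shorter prefixes are padded with vacuous quantifiers. Let $\Theta^*$ be the conjunction of the following closed two-variable formulas:
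\begin{enumerate}[(1)]
\item $[x:=a]\K_a\,x\approx a$;
\item $\K_a[x:=b]\K_a[y:=b](\K_aPxy\lor\K_a\neg Pxy)$, for each predicate $P$ of $\Theta$;
\item $O_1[x:=b]\,O_2[y:=b]\,O_3\,\theta(x,y,b)$, for each sentence of $\Theta$, where $O_j$ is $\K_a$ if $\mathsf Q_j$ is $\forall$, and $\hK_a$ otherwise.
\end{enumerate}
Let $[w]$ be the $R_{\eta(a,w)}$-class of $w$, and let $D(w)=\{\eta(b,v):v\in[w]\}$.

\begin{lemma}\label{lem.fo}
The formula $\Theta^*$ holds at $w$ iff $a$ has a constant value on $[w]$, and all worlds in $[w]$ induce the same structure on $D(w)$ for the predicates of $\Theta$, and this structure is a model of $\Theta$.
\end{lemma}
\begin{proof}
Formula (1) expresses the first condition. Given that, $\K_a$ ranges over $[w]$ from every world in $[w]$, so (2) expresses the second. Given both, the three modalities in (3) make the values of $x$, $y$ and $b$ range over $D(w)$, so (3) expresses the third.
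\end{proof}

Let $\mathcal T$ be a finite set of Wang tiles. Using binary predicates $<$, $E$ and $T_i$ for $i\in\mathcal T$, let $\Theta_{\mathcal T}$ consist of the axioms for a strict linear order $<$ and the sentences
\[
\begin{array}{l}
\exists x\forall y\,\neg(y<x),\qquad\forall x\forall y\exists z\,(x<y\to Exz),\qquad\forall x\forall y\,\bigvee_iT_ixy,\\[2pt]
\forall x\forall y\forall z\,\big(Exy\to x<y\land\neg(x<z\land z<y)\big),\\[2pt]
\forall x\forall y\forall z\,\neg(Exy\land T_ixz\land T_jyz)\qquad\text{if $j$ does not fit to the right of $i$,}\\[2pt]
\forall x\forall y\forall z\,\neg(Exy\land T_izx\land T_jzy)\qquad\text{if $j$ does not fit above $i$.}
\end{array}
\]
A tiling of the $N\times N$ square gives a model of $\Theta_{\mathcal T}$ on $\{1,\dots,N\}$. In an infinite model, following $E$ from the least element gives an infinite chain, and hence a tiling of $\mathbb N\times\mathbb N$. Let $\Theta_\infty$ say that $<$ is irreflexive and transitive and that $\forall x\exists y\,x<y$. Put
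\[
\chi_{\mathcal T}:=\Theta_\infty^*\ \land\ \hK_c(q\land\Theta_{\mathcal T}^*)\ \land\ \K_a[x:=b]\K_a\K_c(q\to\hK_a\,x\approx b).
\]

\begin{lemma}\label{lem.tile}
If $\chi_{\mathcal T}$ is satisfiable, then $\mathcal T$ tiles $\mathbb N\times\mathbb N$. If $\mathcal T$ tiles the $N\times N$ square, $N\geq1$, then $\chi_{\mathcal T}$ is true at a world of a blurred model of capacity $N$.
\end{lemma}
\begin{proof}
Let $\chi_{\mathcal T}$ hold at $w$, and let $u$ witness its second conjunct. By Lemma~\ref{lem.fo}, $D(w)$ is infinite. The second $\K_a$ of the last conjunct can lead back to $w$, so every agent in $D(w)$ satisfies $\K_c(q\to\hK_a\,x\approx b)$ at $w$. Hence $D(w)\subseteq D(u)$. By Lemma~\ref{lem.fo} again, $\Theta_{\mathcal T}$ has an infinite model.

For the second claim let $W_0=\{0\}\times\mathbb N$, $W_1=\{1\}\times\{1,\dots,N\}$, $W=W_0\cup W_1$ and $I=\mathbb Z\cup\{e,f\}$. The name $a$ always denotes $f$, the classes of $R_f$ are $W_0$ and $W_1$, and the other relations are universal. At $(k,i)$ the name $b$ denotes $i$. At each $w\in W_0$, let $q$ be false, let $<$ be the order of $\mathbb N$, and put $Q_w=\mathbb N$. At each $w\in W_1$, let $q$ be true, interpret the predicates by the model of $\Theta_{\mathcal T}$ given by the tiling, and put $Q_w=\{1,\dots,N\}$. The first two conjuncts hold at $(0,0)$ by Lemma~\ref{lem.fo}. The third holds because, in passing from $W_0$ to $W_1$, the operator $\K_c$ replaces a value of $x$ in $\mathbb N$ by one in $\{1,\dots,N\}$.
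\end{proof}

\begin{theorem}\label{th.two}
There is no computable function $g$ with $\nu_2(n)\leq g(n)$ for all $n$.
\end{theorem}
\begin{proof}
By Berger's theorem \cite{Berger}, it is undecidable whether a finite set of Wang tiles tiles the plane. By K\"onig's lemma, tiling the plane is equivalent to tiling $\mathbb N\times\mathbb N$, and to tiling all finite squares. Suppose that $g$ exists. Given $\mathcal T$, compute $N=g(|\neg\chi_{\mathcal T}|)+1$. If $\mathcal T$ does not tile the plane, then $\neg\chi_{\mathcal T}$ is valid by Lemma~\ref{lem.tile}, so it has a proof with at most $N$ variables. By Lemmas~\ref{lem.sound} and~\ref{lem.tile}, $\mathcal T$ does not tile the $N\times N$ square. So $\mathcal T$ tiles the plane iff it tiles this square, which can be decided.
\end{proof}

\section{Completeness with few variables}\label{sec.comp}

Without assignments, an unravelled canonical model does the job.

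\begin{theorem}\label{th.el}
If $\phi$ is valid, has $k$ variables and contains no assignment, then $\nu(\phi)\leq k+1$.
\end{theorem}
\begin{proof}
Let $X$ be the set of variables of $\phi$, let $V=X\cup\{z\}$ with $z$ new, and let $L$ be the set of assignment-free formulas with variables in $X$. For $\K_t\psi\in L$, axioms \ax{SUBK} and \ax{Tx} give $z\approx t\to(\K_t\psi\to\psi)$. So $\vdash_V\K_t\psi\to\psi$ by Proposition~\ref{prop.der}(c), as in \cite{WS}.

Suppose $\nvdash_V\phi$. For maximal $\vdash_V$-consistent subsets of $L$, write $\Gamma\to_t\Delta$ if $\{\psi:\K_t\psi\in\Gamma\}\subseteq\Delta$. Fix such a set $\Gamma_0\ni\neg\phi$. The worlds are the finite paths $\pi=\Gamma_0\to_{t_1}\Gamma_1\to_{t_2}\cdots$, and $\Gamma_\pi$ is the last set of $\pi$. For a term $t$ of $L$ put
\[
|t|_\pi=\begin{cases}\{x\in X:x\approx t\in\Gamma_\pi\}&\text{if this set is non-empty,}\\(\pi,\{a:a\approx t\in\Gamma_\pi\})&\text{otherwise.}\end{cases}
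\]
Then $|t|_\pi=|t'|_\pi$ iff $t\approx t'\in\Gamma_\pi$. By the rigidity axioms, $\sigma(x):=|x|_\pi$ does not depend on $\pi$. Take the values $|t|_\pi$ as agents, and put $\eta(a,\pi)=|a|_\pi$ and $\rho(P,\pi)=\{|\bar t|_\pi:P\bar t\in\Gamma_\pi\}$. Label the edge between $\pi$ and its extension $\pi\to_t\Delta$ by $|t|_\pi$. Let $R_i$ be the equivalence relation generated by the edges labelled $i$.

We show by induction that $\pi,\sigma\vDash\psi$ iff $\psi\in\Gamma_\pi$, for $\psi\in L$. Atoms are handled by \ax{SUBP}, and the connectives as usual. If $\K_t\psi\notin\Gamma_\pi$, normality gives $\Delta$ with $\Gamma_\pi\to_t\Delta$ and $\psi\notin\Delta$. Suppose then that $\K_t\psi\in\Gamma_\pi$. If $|t|_\pi=\sigma(x)$ for some $x\in X$, then $\K_x\psi\in\Gamma_\pi$. By \ax{SUBK}, every edge with this label is a $\to_x$-step, so by \ax{4x} and \ax{5x} its two ends agree on $\K_x\psi$. By \ax{Tx}, $\psi$ belongs to every last set in the class of $\pi$. Otherwise the class consists of $\pi$ and its extensions $\pi\to_{t'}\Delta$ with $t'\approx t\in\Gamma_\pi$. Their last sets contain $\psi$, by $\K_t\psi\to\psi$ and \ax{SUBK}. Thus $\phi$ fails at $\Gamma_0$.
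\end{proof}

In particular $\nu_0(n)\leq1$. This one variable cannot be saved: a proof without variables uses none of \ax{Tx}, \ax{4x}, \ax{5x}, so it is sound for arbitrary relations and cannot end in $\K_ap\to p$.

\medskip

We turn to the upper bound matching Theorem~\ref{th.low}. The argument has three steps.
\begin{itemize}
\item Describe a finite tree of worlds by a consistent formula, in such a way that facts can be added at any node.
\item Grow the tree, giving witnesses to only one agent of each type. This bounds the size of the tree, and so the number of variables.
\item Obtain the missing witnesses by permuting agents. This step takes place outside the proof system and costs no variables.
\end{itemize}

Fix a formula $\phi$ of length $n$ and modal depth $d$, with no variable other than $x$. Let $A$ be its set of names, and let $\Phi$ consist of its subformulas and the formulas $x\approx a$ for $a\in A$. Then $|A|,|\Phi|\leq n$. Put
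\[
M=2n\cdot2^{3nd},\qquad V=\{x,y_0,\dots,y_M\}.
\]
We call the $y_j$ \emph{parameters}, order them by their indices, and denote them by $y,y',o$. For $\psi\in\Phi$ we write $\psi^y$ for $\psi[y/x]$, which is always admissible. Consistency refers to $\vdash_V$. We assume $\nvdash_V\phi$ and construct a countermodel.

\begin{definition}[Diagram]
A \emph{diagram} is a finite rooted tree in which each node $w$ carries a finite set $\Gamma_w$ of formulas with variables in $V$, and each edge is labelled by a parameter. Its \emph{description at $w$} is
\[
F_w=\bigwedge\Gamma_w\ \land\ \bigwedge_v\hK_{o(v)}F'_v .
\]
Here $v$ ranges over all neighbours of $w$, the parent included, and $o(v)$ labels the edge between $w$ and $v$. The formula $F'_v$ is the description at $v$ of the component containing $v$ after that edge is removed. The diagram is \emph{consistent} if some $F_w$ is.
\end{definition}

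Descriptions are the duals of nested sequents, and part (a) below is the re-rooting argument familiar from tense logic \cite{Kashima}. It lets us carry an agent discovered in one branch to all the others.

\begin{lemma}\label{lem.diag}
Let $w$ be a node of a consistent diagram.
\begin{enumerate}[(a)]
\item $F_w$ is consistent, and hence so is $\Gamma_w$.
\item For any $\theta$ with variables in $V$, one of $\theta,\neg\theta$ can be consistently added to $\Gamma_w$.
\item If the parameter $y$ does not occur in the diagram, $y\approx a$ can be consistently added to $\Gamma_w$.
\item If $\neg\K_o\theta\in\Gamma_w$, a new child of $w$ carrying $\{\neg\theta\}$ can be consistently added, with edge label $o$.
\item Let an edge labelled $o$ join $w$ and $v$, and let $\theta$ have the form $y\approx y'$ or $\K_o\theta'$. If $\theta\in\Gamma_w$, then $\neg\theta\notin\Gamma_v$.
\end{enumerate}
\end{lemma}
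\begin{proof}
Up to the order of conjuncts, the descriptions at the ends of an edge labelled $o$ have the forms $\alpha\land\hK_o\beta$ and $\beta\land\hK_o\alpha$. So (a) follows from Proposition~\ref{prop.der}(d). The operations in (b)--(d) each add one conjunct to $F_w$. For (b) use propositional logic, and for (c) use Proposition~\ref{prop.der}(c). In (d) the new conjunct $\hK_o\neg\theta$ follows from $F_w$. For (e), \ax{RIGIDP} or \ax{4x} gives $\theta\to\K_o\theta$, whereas $\neg\theta\in\Gamma_v$ would make $F_w$ imply $\hK_o\neg\theta$.
\end{proof}

A consistent diagram with parameters among $Y=\{y_0,\dots,y_\ell\}$ is \emph{complete over $Y$} if at every node $w$:
\begin{itemize}
\item[(C1)] $\Gamma_w$ contains $\theta$ or $\neg\theta$ whenever $\theta$ is $y\approx y'$, $\psi^y$ or $\K_o\psi^y$, with $y,y',o\in Y$ and $\psi\in\Phi$;
\item[(C2)] $y\not\approx y'\in\Gamma_w$ for all distinct $y,y'\in Y$;
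\item[(C3)] for each $a\in A$ there is $y\in Y$ with $y\approx a\in\Gamma_w$.
\end{itemize}
In a complete diagram put
\[
\tp_w(y)=\{\psi\in\Phi:\psi^y\in\Gamma_w\},\qquad \kn_{w,o}(y)=\{\psi\in\Phi:\K_o\psi^y\in\Gamma_w\}.
\]
A \emph{request} is a tuple $(w,o,y,\psi)$ such that:
\begin{itemize}
\item $w$ has depth less than $d$, the root having depth $0$;
\item $o$ is the first member of $Y$ with its value of $\tp_w$;
\item $y=o$, or $y$ is the first member of $Y\setminus\{o\}$ with its value of $\kn_{w,o}$;
\item $\psi\in\Phi\setminus\kn_{w,o}(y)$.
\end{itemize}
It is \emph{served} if $w$ has a child $v$, with edge label $o$, such that $\psi\notin\tp_v(y)$.

\begin{lemma}\label{lem.grow}
There is a complete diagram in which all requests are served and $\phi\notin\tp_w(y_0)$ at the root $w$.
\end{lemma}
\begin{proof}
If $\vdash_V\phi^{y_0}$, then $\vdash_V[y_0:=x]\phi^{y_0}$, and so $\vdash_V\phi$ by Proposition~\ref{prop.der}(b). Hence the one-node diagram carrying $\{\neg\phi^{y_0}\}$ is consistent. Start from it, with $Y=\{y_0\}$, and alternate two steps.

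\emph{Completing.} Let $v$ be the newest node. Secure (C1) by Lemma~\ref{lem.diag}(b). Then (C2) holds at $v$, trivially at the start and by Lemma~\ref{lem.diag}(e) later. Now go through the names $a\in A$. If (C3) fails for $a$ at $v$, then $y\not\approx a\in\Gamma_v$ for all $y\in Y$, because $x\approx a\in\Phi$. In that case add the next parameter $y'$ to $Y$, add $y'\approx a$ to $\Gamma_v$ by Lemma~\ref{lem.diag}(c), and secure (C1) again at all nodes. By consistency, $\Gamma_v$ declares $y'$ different from all earlier parameters. By Lemma~\ref{lem.diag}(e) so does every node. (The device of adding a witness only when it differs from the old ones is taken from \cite{WS}.) After adding at most $n$ parameters we have a complete diagram.

\emph{Serving.} If some request $(w,o,y,\psi)$ is not served, add a child of $w$ carrying $\{\neg\psi^y\}$, with edge label $o$, by Lemma~\ref{lem.diag}(d). If all requests are served, stop.

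Values of $\tp$ and $\kn$ never change once they are defined, and new parameters come after old ones. So requests remain requests, and served ones remain served. A node has at most $2^n(2^n+1)n\leq2^{3n}$ requests, and receives at most one child for each. The tree has depth at most $d$, so it never has more than $2\cdot2^{3nd}$ nodes. Therefore the process stops, and it never needs more than $M$ parameters besides $y_0$.
\end{proof}

Fix this diagram and its set $Y$. A \emph{state of rank $j$} is a function $s=\tp_w\circ\pi^{-1}$, where $w$ is a node of depth $j$ and $\pi$ is a permutation of $Y$. By (C2) and (C3), for each $a\in A$ there is exactly one $a^s\in Y$ with $x\approx a\in s(a^s)$. Let $t^{s,y}$ be $y$ if $t=x$, and $a^s$ if $t=a$. For formulas in $\Phi$ and $y,y'\in Y$ we have:
\begin{itemize}
\item[(S1)] $\neg\psi\in s(y)$ iff $\psi\notin s(y)$, and $\psi\land\psi'\in s(y)$ iff $\psi,\psi'\in s(y)$;
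\item[(S2)] $t\approx t'\in s(y)$ iff $t^{s,y}=(t')^{s,y}$;
\item[(S3)] if $\bar t^{\,s,y}=(\bar t')^{s,y'}$, then $P\bar t\in s(y)$ iff $P\bar t'\in s(y')$;
\item[(S4)] $[x:=t]\psi\in s(y)$ iff $\psi\in s(t^{s,y})$.
\end{itemize}
These properties are invariant under permutations, so it is enough to check them for $s=\tp_w$. The set $\Gamma_w$ is consistent and contains $t^{s,y}\approx t[y/x]$. Thus (S1) follows from (C1), (S2) from (C2), and (S3) from \ax{SUBP}. For (S4), note that $([x:=t]\psi)^y$ is $[x:=t[y/x]]\psi$ and apply Proposition~\ref{prop.der}(b).

Let $o\in Y$, and let $\kappa$ map $Y$ to subsets of $\Phi$. A state $s$ \emph{fits} $(o,\kappa)$ if, for all $y\in Y$, we have $\kappa(y)\subseteq s(y)$ and
\[
\K_t\psi\in s(y)\ \text{ iff }\ \psi\in\kappa(y),\qquad\text{whenever $\K_t\psi\in\Phi$ and $t^{s,y}=o$.}
\]

\begin{lemma}[Witness lemma]\label{lem.wit}
For each state $s$ of rank $j<d$ and each $o\in Y$, there is $\kappa$ such that $s$ fits $(o,\kappa)$ and the following holds. For all $y\in Y$ and $\psi\in\Phi\setminus\kappa(y)$, some state $s'$ of rank $j+1$ fits $(o,\kappa)$ and has $\psi\notin s'(y)$.
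\end{lemma}
\begin{proof}
If $s$ fits $(o,\kappa)$, then $s\circ\pi^{-1}$ fits $(\pi(o),\kappa\circ\pi^{-1})$. So the claim for $s,o$ implies the claim for $s\circ\pi^{-1},\pi(o)$, and we may assume $s=\tp_w$. Transposing two parameters with the same value of $\tp_w$ leaves $s$ unchanged. So we may also assume that $o$ is the first parameter with its value.

Take $\kappa=\kn_{w,o}$. By \ax{Tx} and \ax{SUBK}, $\tp_v$ fits $(o,\kn_{v,o})$ for every node $v$. In particular $s$ fits $(o,\kappa)$. If $v$ is a child of $w$ with edge label $o$, then $\kn_{v,o}=\kappa$ by Lemma~\ref{lem.diag}(e), so $\tp_v$ fits $(o,\kappa)$ too.

Let $\psi\in\Phi\setminus\kappa(y)$. If $y=o$, put $y'=o$. Otherwise let $y'$ be the first member of $Y\setminus\{o\}$ with $\kappa(y')=\kappa(y)$. Then $(w,o,y',\psi)$ is a request, served by some child $v$. The permutation $\pi$ exchanging $y$ and $y'$ fixes both $o$ and $\kappa$. Hence $s'=\tp_v\circ\pi^{-1}$ fits $(o,\kappa)$, and $\psi\notin\tp_v(y')=s'(y)$.
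\end{proof}

We now build an epistemic model with agents $Y$. Its worlds are created in stages $0,\dots,d$, and a world $u$ of stage $j$ carries a state $s_u$ of rank $j$. Stage $0$ has one world, carrying the function $\tp$ of the root. Take a world $u$ of stage $j<d$ and an agent $o$ other than the one, if any, for which $u$ was created. Apply Lemma~\ref{lem.wit} to $s_u$ and $o$. For each of the states $s'$ it provides, create a new world of stage $j+1$ \emph{for $o$}, carrying $s'$. These new worlds and $u$ form one $R_o$-class. All remaining classes are singletons.

Every world of stage $j<d$ thus lies, for each $o$, in exactly one of the classes formed in this way. The members of this class have stage at most $j+1$. Their states fit a common pair $(o,\kappa)$, and
\[
\kappa(y)=\bigcap\{s_v(y):v\text{ is in the class}\}\qquad\text{for all }y\in Y.\tag{$\dagger$}
\]
Put $\eta(a,u)=a^{s_u}$ for $a\in A$, interpret other names arbitrarily, and let
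\[
\rho(P,u)=\{\bar t^{\,s_u,y}:y\in Y,\ P\bar t\in s_u(y)\}.
\]

\begin{lemma}[Truth lemma]\label{lem.truth}
If $u$ has stage $j$ and $\psi\in\Phi$ has modal depth at most $d-j$, then $y$ satisfies $\psi$ at $u$ iff $\psi\in s_u(y)$.
\end{lemma}
\begin{proof}
By induction on $\psi$. Atoms, connectives and assignments are covered by (S1)--(S4). For $\K_t\psi$ we have $j<d$. Let $o=t^{s_u,y}$, and let $\kappa$ belong to the $R_o$-class of $u$. The induction hypothesis applies to $\psi$ throughout this class. By ($\dagger$), $y$ satisfies $\K_t\psi$ at $u$ iff $\psi\in\kappa(y)$. Since $s_u$ fits $(o,\kappa)$, this holds iff $\K_t\psi\in s_u(y)$.
\end{proof}

\begin{theorem}\label{th.up}
Every valid one-variable formula of length $n$ and modal depth $d$ has a \SELAS-proof with at most $2n\cdot2^{3nd}+2$ variables. Hence $\nu_1(n)=2^{\Theta(n^2)}$.
\end{theorem}
\begin{proof}
If $\nvdash_V\phi$, then by Lemmas~\ref{lem.grow} and~\ref{lem.truth} the agent $y_0$ does not satisfy $\phi$ at the world of stage $0$. This gives the bound, as $|V|=M+2$. The last claim follows from $d\leq n$ and Theorem~\ref{th.low}.
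\end{proof}

\section{Other axiomatisations}\label{sec.ax}

One might suspect that the lower bounds merely reflect an unlucky choice of axioms. They do not.

\begin{definition}[Schema]
A \emph{schema} is built like a formula, but may contain letters $A_1,\dots,A_r$ in place of subformulas. It may come with provisos $x\notin\Fv(A_i)$ for variables $x$ occurring in it. An \emph{instance} is obtained by renaming its variables, names and predicates injectively, and then replacing the letters by formulas that obey the provisos. A schema is \emph{sound} if all its instances are valid.
\end{definition}
An axiom with metavariables for terms, such as \ax{SUBK}, amounts to finitely many schemata.

\begin{lemma}\label{lem.schema}
For each sound schema there is a number $C$ such that every instance $\chi$ has a \SELAS-proof using only the variables of $\chi$ and any $C$ others.
\end{lemma}
\begin{proof}
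Proofs can be renamed, so we may ignore the renaming step. Let $\bar x_i$ list the variables of the schema that may be free in $A_i$. Replacing each $A_i$ by $P_i\bar x_i$, with a new predicate $P_i$, gives a valid instance $\chi_0$. By Theorem~\ref{th.ws}, fix a proof $\Pi$ of it.

Let $\chi$ have $\psi_i$ in place of $A_i$. Rename the variables of $\Pi$ that are not in the schema so that they do not occur in $\chi$. Take further new variables $u_1,u_2,\dots$, as many as the largest arity of a $P_i$. If $\bar x_i=x_1\dots x_l$, put
\[
(P_it_1\dots t_l)^\sharp=[u_1:=t_1]\cdots[u_l:=t_l]\,[x_1:=u_1]\cdots[x_l:=u_l]\,\psi_i .
\]
Let $\sharp$ fix the other atoms and commute with all operators. Apart from $\bar x_i$, no variable of $\Pi$ is free in $\psi_i$. So variables of $\Pi$ occur free in $(P_i\bar t)^\sharp$ exactly at the positions $\bar t$, and these positions lie only under binders for the $u_j$. Hence, for variables of $\Pi$, the map $\sharp$ preserves non-freeness and admissibility and commutes with substitution.

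Thus $\sharp$ maps the rule applications of $\Pi$ to rule applications, and its axioms to axioms, except for \ax{SUBP} with a predicate $P_i$. To derive the image of that axiom, let $\epsilon$ be $\bar t\approx\bar t'$. From $\epsilon\to(\xi\lra\xi')$ we obtain $\epsilon\to([u_j:=t_j]\xi\lra[u_j:=t'_j]\xi')$ by \ax{NECAS}, \ax{KAS} and \ax{SUBAS}. Apply this for $j=l,\dots,1$. We have now proved $\chi_0^\sharp$.

Finally, use Proposition~\ref{prop.der}(b) to eliminate $u_l,\dots,u_1$ from $(P_i\bar x_i)^\sharp$. This leaves $[x_1:=x_1]\cdots[x_l:=x_l]\psi_i$, which is equivalent to $\psi_i$ by the same proposition. Replacement of equivalents turns $\chi_0^\sharp$ into $\chi$. The number of extra variables depends only on $\Pi$ and the schema.
\end{proof}

\begin{theorem}\label{th.nfa}
Let $\Sigma$ be a finite set of sound schemata. There is a number $C$ such that $\nu(\phi)\leq k+C$ whenever $\phi$ has a proof with $k$ variables in $\SELAS+\Sigma$. Consequently, for $k\geq1$, the valid formulas of the $k$-variable language cannot be axiomatised in that language by finitely many schemata and the rules \ax{MP}, \ax{NECK} and \ax{NECAS}, even on top of the axioms of \SELAS.
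\end{theorem}
\begin{proof}
Let $C$ be the largest of the numbers given by Lemma~\ref{lem.schema}. Choose $C$ variables outside the given proof, and use them to derive every instance of $\Sigma$ that occurs in it. This proves the first claim.

For the second, note that the proof of Lemma~\ref{lem.schema} uses only the validity of $\chi_0$, which has no variables beyond those of the schema. So a schema with at most $k$ variables is sound as soon as its $k$-variable instances are valid. An axiomatisation as described would therefore give $\nu(\neg\mathsf{PH}_N)\leq k+C$ for all $N$, contrary to Theorem~\ref{th.ph}.
\end{proof}

\begin{remark}
Wang and Seligman identify the absence of a Barcan formula as the main obstacle in their completeness proof. It is not the cause of our lower bounds. Add $\forall$ to the language, with the usual generalisation rule and the axioms
\[
\forall x\phi\to\phi[y/x]\ \ \text{(admissible)},\qquad\exists x\,x\approx a,\qquad\forall x\K_t\phi\to\K_t\forall x\phi\ \ (t\neq x).
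\]
In a blurred model let $\forall$ range over $I$. Lemma~\ref{lem.basic} is unaffected, and gives the soundness of the rule and the first axiom. The second axiom is plainly true. For the Barcan formula, suppose that $\sigma_w(t)=e$ and $|\Fv(\phi)|\leq N$, and let $(w,\sigma)\equiv_{\Fv(\forall x\phi)}(v,\tau)$. By Lemma~\ref{lem.basic}(c), applied from $v$ to $w$, every $x$-variant of $\tau$ is $\equiv_{\Fv(\phi)}$-related to an $x$-variant of $\sigma$. So this axiom holds too. Proofs with at most $N$ variables therefore remain sound at capacity $N$, and the lower bounds of Theorems~\ref{th.ph}, \ref{th.low} and~\ref{th.two} hold for the quantified system.
\end{remark}

\section{Discussions and future work}

The fresh variables in the completeness proof for \SELAS\ cannot be reduced to a fixed number once assignments are present. A single variable can visit very many agents, one after another, whereas a proof that counts those agents must hold them simultaneously. By Lemma~\ref{lem.sound}, they have to be free together in one instance of the distribution axiom, so a more economical use of bound variables would not help.

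Several questions remain open.
\begin{itemize}
\item Our hard formulas use equality. How many variables do equality-free formulas need?
\item They use at least three names. What happens with one name or two?
\item Lemma~\ref{lem.unsat} uses symmetry to bring agents back to the root. What are the corresponding bounds for weaker logics of knowledge and belief?
\item Theorem~\ref{th.nfa} keeps the rules fixed. Can the one-variable fragment be finitely axiomatised with additional rules that introduce fresh names or predicates?
\end{itemize}

\end{document}
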